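# The Exact Transition Complexity of Importance-Corrected Momentum Actor-Critic over a Markovian Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance-corrected momentum finds an $\epsilon$-stationary policy from $\tilde O(\epsilon^{-3})$ restarted episodes. We determine what it costs when the episodes are replaced by consecutive $T$-step frames of one trajectory. For normalized and Muon actors with an exact critic and no visitation mismatch, the best stepsize and momentum factor need $\Theta(\epsilon^{-4}/T+\sqrt T\,\epsilon^{-3})$ transitions in the worst case, for every $T\le\epsilon^{-2}$. With a tuned frame length and critic error $\zeta$, the complexity is $\Theta(\epsilon^{-10/3}+\sqrt\zeta\,\epsilon^{-7/2})$. The previous bound for this algorithm was $O(\epsilon^{-9/2})$. The exponent 3 is out of reach because the correction holds the frame boundary fixed, which can create a force along the actor's previous step. On a four-state problem, under the usual $K^{-2/3}$ schedule, this force makes all $K$ updates lower the return with probability at least $0.49$. Without the correction, the same actor approaches the best return.

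**Keywords:** actor-critic methods, importance-corrected momentum, Markovian sampling, lower bounds

## 1 Introduction

Recursive momentum [2] evaluates each sample at two consecutive iterates, which lowers the cost of reaching gradient norm $\epsilon$ from order $\epsilon^{-4}$ to order $\epsilon^{-3}$. In policy optimization the second evaluation must be reweighted. The resulting importance-corrected momentum (ICM) keeps the exponent 3 when episodes are restarted [3, 4]. Standard actor-critic (AC) analyses under Markovian sampling give $\tilde O(\epsilon^{-4})$ transitions [5, 6]. Variance reduction has also been used for average-reward regret, through Hessian estimates and burn-in periods [7], and in single-timescale AC [8].

Dong, Wang and Cui [1] recently analyzed ICM-AC on one trajectory cut into frames of $T$ transitions. For normalized steps they proved an $O(K^{-1/3})$ transient after $K$ updates, above a floor made of a visitation mismatch and several $O(1/T)$ terms. We ask how much of the episodic speed-up survives on such a trajectory.

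**Research gaps.** Existing results leave this question open for three reasons.

1. The bound on the correction in [1] grows linearly in $T$. It certifies $O(\epsilon^{-9/2})$ transitions for ICM, against $O(\epsilon^{-4})$ without any momentum [1, Remark 4]. It is therefore unknown whether ICM saves transitions at all.
2. It is unknown which of the $O(1/T)$ floor terms belong to the algorithm and which to its analysis.
3. The lower bounds in [9–11] concern unbiased oracles, so they do not see the coupling between consecutive frames.

**Our contributions.** We leave the actor of [1] unchanged and prove matching bounds.

- *A sharper upper bound.* The fluctuation of the correction does not grow with $T$, apart from a term proportional to the gradient that can be absorbed. The start-state transient telescopes across frames. This gives $O(\epsilon^{-7/2})$ transitions for any bounded critic, and $O(\epsilon^{-10/3})$ when the critic error is $O(T^{-1/2})$ (Theorem 4 and Corollary 6).
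- *A matching lower bound.* No choice of frame length, stepsize and momentum factor does better, even with one-step mixing and zero mismatch (Theorem 5). At a fixed frame length, the best worst-case rate is $\Theta(K^{-1/4})$.
- *A failure caused by the correction.* The drift floor in [1] is attained. The drift can carry the actor toward the worst policy on a problem that plain momentum solves (Theorem 9).

Several ingredients have precedents. Exploiting the martingale structure of the importance weight was suggested in [1]. The ascent inequality for normalized momentum goes back to [12], and the Poisson equation is a standard tool [13]. Placing noise in fresh coordinates is an idea of Drori and Shamir [14]. The gap between derivatives under a frozen and a responding distribution is familiar from performative prediction [15]. Appendix A lists our conventions.

## 2 Problem Description

Consider a Markov decision process with reward $|r|\le R_r$, discount factor $\gamma\in(0,1)$, initial distribution $\rho$, and policies $\pi_W$ indexed by $W\in\mathbb R^{m\times n}$. Let $V_W$ and $Q_W$ be the value functions. The objective is $J(W)=(1-\gamma)\mathbb E_{s\sim\rho}V_W(s)$.

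**Stationary mean field.** Let $P_W$ be the state kernel under $\pi_W$ and $\mu_W$ its stationary distribution. Set
$$g_W(s)=\mathbb E_{a\sim\pi_W(\cdot|s)}\big[Q_W(s,a)\nabla\log\pi_W(a|s)\big],\qquad g(W)=\mathbb E_{s\sim\mu_W}\,g_W(s).$$
A continuing trajectory estimates $g$. The visitation mismatch is $\epsilon_{\rm dist}=\sup_W\|g(W)-\nabla J(W)\|_*$. It vanishes in all our lower bounds.

## 3 ICM-AC over a Single Markovian Trajectory

We recall the algorithm of [1]. A warm-up frame is generated by $\pi_{W_1}$ from $\rho$. Frame $k\ge1$ consists of $T$ transitions $(s_{k,t},a_{k,t},s_{k,t+1})$ under $\pi_{W_k}$, with rewards $r_{k,t}$ and $s_{k,0}=s_{k-1,T}$. Let $\mathcal F_k$ be the history through frame $k$, and write $\mathbb E_k=\mathbb E[\,\cdot\,|\mathcal F_k]$.

### 3.1 Lagged Critic

The critic for frame $k$ is any $\mathcal F_{k-1}$-measurable function $\hat V_k$ with $\|\hat V_k\|_\infty\le R_v$. Its error is
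$$\epsilon_{\rm crit}=\max_{k\le K}\mathbb E\inf_{y\in\mathbb R}\|\hat V_k-V_{W_k}-y\|_\infty .$$
We call $\hat V_k=V_{W_k}$ the *exact critic* and $\hat V_k=0$ the *zero critic*.

The least-squares critic of [1], with a fixed ridge parameter and enough inversion steps, has $\epsilon_{\rm crit}\le\epsilon_{\rm app}+O(T^{-1/2}+\beta)$ [1, Theorem 4 and Lemma 7(iv)]. Here $\epsilon_{\rm app}$ is its approximation error and $\beta$ is the actor stepsize. With vanishing features it is the zero critic.

### 3.2 Importance-Corrected Momentum and Actor

Define
$$\hat A_{k,t}=\sum_{i=t}^{T-1}\gamma^{i-t}\big[r_{k,i}+\gamma\hat V_k(s_{k,i+1})-\hat V_k(s_{k,i})\big],\qquad \hat g_k(W)=\frac1T\sum_{t<T}\hat A_{k,t}\nabla\log\pi_W(a_{k,t}|s_{k,t}),$$
$$G_k=\hat g_k(W_k),\qquad \widetilde G_k=w_k\,\hat g_k(W_{k-1}),\qquad w_k=\prod_{t<T}\frac{\pi_{W_{k-1}}(a_{k,t}|s_{k,t})}{\pi_{W_k}(a_{k,t}|s_{k,t})}.$$
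For $\eta\in[0,1)$, $\alpha=1-\eta$ and $\beta>0$, the updates are
$$M_1=G_1,\qquad M_k=\alpha G_k+\eta(M_{k-1}+G_k-\widetilde G_k),\qquad W_{k+1}=W_k+\beta N_k. \tag{1}$$
Deleting $G_k-\widetilde G_k$ gives *plain momentum*.

The direction $N_k$ is $\mathcal F_k$-measurable, with $\|N_k\|\le1$ and $\langle M_k,N_k\rangle\ge\|M_k\|_\dagger/\chi$, where $\|\cdot\|_\dagger$ is dual to $\|\cdot\|$. We consider two actors.

- The normalized actor uses the Frobenius norm and $N_k=M_k/\|M_k\|_F$, with $N_k=0$ if $M_k=0$. Set $\kappa=1$.
- The Muon actor uses the spectral norm and an exact or Newton–Schulz polar factor of $M_k$. Set $\kappa=\sqrt{\min\{m,n\}}$.

The two coincide when $m=1$. A run consumes $(K+1)T$ transitions, and we measure it by
$$\mathcal R=\frac1K\sum_{k=1}^K\mathbb E\|\nabla J(W_k)\|_\dagger .$$

## 4 Sharp Finite-Time Analysis

We work under the assumptions of [1].

**Assumption 1.** The policy densities are positive and differentiable in $W$. For all $s,a,W,W'$,
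$$\|\nabla\log\pi_W(a|s)\|_*\le R_\pi,\qquad \|\nabla\log\pi_W(a|s)-\nabla\log\pi_{W'}(a|s)\|_*\le L_\pi\|W-W'\|_2 .$$

**Assumption 2.** For some integer $\tau_{\rm mix}$, $\sup_{W,s}\|P_W^{\tau_{\rm mix}}(s,\cdot)-\mu_W\|_{\rm TV}\le1/4$.

Constants $c,C>0$ depend only on $R_r,R_v,R_\pi,L_\pi,\gamma,\tau_{\rm mix},\chi$.

### 4.1 Bias and Noise of the Importance Correction

Let $h_k(W)$ be the mean of $\hat g_k(W)$ when the frame is generated by $\pi_W$, with $s_{k,0}$ and $\hat V_k$ held fixed. We import the following facts.

**Lemma 1** ([1, Lemmas 2, 6(ii), 7(i)–(ii) and Appendix I]).

(i) $\|\nabla J(W)-\nabla J(W')\|_*\le C\|W-W'\|_2$.

(ii) $\mathbb E_{k-1}G_k=h_k(W_k)$ and $\mathbb E_{k-1}\widetilde G_k=h_k(W_{k-1})$.

(iii) $h_k(W)=g(W)+D^{\rm tr}(W;s_{k,0})+D^{\rm cr}_k(W)$, where
$$D^{\rm tr}(W;s)=\frac1T\sum_{t<T}\big[P_W^tg_W(s)-g(W)\big],$$
$$D_k^{\rm cr}(W)=\frac1T\sum_{t<T}\gamma^{T-t}\,\mathbb E_{\pi_W,s_{k,0}}\big[(\hat V_k-V_W)(s_T)\nabla\log\pi_W(a_t|s_t)\big].$$
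Each of these two terms has nuclear norm at most $C/T$ and is $C/T$-Lipschitz in $W$ from the spectral to the nuclear norm.

These statements are made in [1] for bounded linear critics, and every bounded function is such a critic with one feature.

The next lemma replaces the bound $O(T\beta)$ on the correction in [1]. Its proof is in Appendix B.

**Lemma 2.** If $T\beta^2\le1$, then
$$\big(\mathbb E_{k-1}\|G_k-h_k(W_k)\|_F^4\big)^{1/4}\le\frac C{\sqrt T},\qquad \big(\mathbb E_{k-1}\|G_k-\widetilde G_k\|_F^4\big)^{1/4}\le C\beta\big(1+\sqrt T\,\|g(W_k)\|_F\big).$$

### 4.2 Momentum Tracking

Set $I_1=G_1$ and $I_k=G_k-\eta\widetilde G_k$ for $k\ge2$, so that $M_k=\sum_{j\le k}\eta^{k-j}I_j$. Define
$$U_k=I_k-\mathbb E_{k-1}I_k,\qquad X_k=\sum_{j\le k}\eta^{k-j}U_j,\qquad Y_k=M_k-g(W_k)-X_k .$$

**Lemma 3.** If $T\beta^2\le1$, then
$$\mathbb E\|X_k\|_F\le C\left[\frac{\eta^{k-1}+\sqrt\alpha}{\sqrt T}+\frac\beta{\sqrt\alpha}+\beta\sqrt{\frac T\alpha}\Big(\mathbb E\|\nabla J(W_k)\|_F+\epsilon_{\rm dist}+\frac\beta\alpha\Big)\right],$$
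$$\mathbb E\|Y_k\|_\dagger\le\frac CT\Big[\eta^k+\kappa\sqrt\alpha+\frac\beta\alpha+\epsilon_{\rm crit}\Big].$$

The second bound has no stand-alone $1/T$ term, so the start-state transient creates no floor. The lemma and the next theorem are proved in Appendix C.

### 4.3 Matching Convergence Rates

**Theorem 4 (Upper bound).** Under Assumptions 1 and 2 there is a constant $c_0\in(0,1]$ such that $\kappa^2T\beta^2\le c_0\alpha$ implies
$$\mathcal R\le C\left[\frac1{\beta K}+\kappa\Big(\frac1{\alpha K\sqrt T}+\sqrt{\frac\alpha T}+\frac\beta{\sqrt\alpha}+\frac{\beta^2\sqrt T}{\alpha^{3/2}}\Big)+\frac\beta{\alpha T}+\frac{\epsilon_{\rm crit}}T+\epsilon_{\rm dist}\right]. \tag{2}$$
In particular, let $\epsilon\le\kappa^{-3/2}$ and $T\le\epsilon^{-2}$, and choose
$$\alpha=T\epsilon^2/\kappa^2,\qquad \beta=\sqrt{c_0}\,\alpha\min\{T^{-1/2},T\epsilon\},\qquad K=\lceil1/(\beta\epsilon)\rceil. \tag{3}$$
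Then $\mathcal R\le C(\epsilon+\epsilon_{\rm crit}/T+\epsilon_{\rm dist})$, and the run uses $O\big(\kappa^2(\epsilon^{-4}/T+\sqrt T\,\epsilon^{-3})\big)$ transitions.

For the converse, fix any $\gamma\in(0,1)$. A *problem* consists of a decision process, a policy class, an initial parameter and a critic rule. For $\zeta\in[0,1]$, let $\mathcal C_\zeta$ be the class of problems that satisfy both assumptions with
$$m=1,\quad R_r=R_\pi=3,\quad L_\pi=5,\quad R_v=\tfrac3{1-\gamma},\quad \tau_{\rm mix}=1,\quad \epsilon_{\rm dist}=0,\quad \epsilon_{\rm crit}\le\zeta .$$

**Theorem 5 (Lower bound).** There are $c,\epsilon_0>0$, depending only on $\gamma$, with the following property. If $\epsilon\le\epsilon_0$ and the tuning $(T,\beta,\eta,K)$ achieves $\mathcal R\le\epsilon$ on every problem in $\mathcal C_\zeta$, then
$$KT\ge c\Big(\frac{\epsilon^{-4}}T+\sqrt T\,\epsilon^{-3}+\sqrt\zeta\,\epsilon^{-7/2}\Big).$$
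For $\zeta=0$ it suffices to test problems with the exact critic. For $\zeta=1$ it suffices to test problems with the zero critic.

Section 5 describes the hard instances, and Appendix E contains the proof.

**Corollary 6 (Transition complexity).** The least number of transitions with which some tuning guarantees $\mathcal R\le\epsilon$ on $\mathcal C_\zeta$ is
$$\Theta\big(\epsilon^{-10/3}+\sqrt\zeta\,\epsilon^{-7/2}\big).$$
For a prescribed $T\le\epsilon^{-2}$ and $\zeta=0$, it is $\Theta(\epsilon^{-4}/T+\sqrt T\,\epsilon^{-3})$. On any problem satisfying Assumptions 1 and 2 with $\epsilon_{\rm crit}=O(\zeta+T^{-1/2})$, and for small $\epsilon$, $O\big(\kappa^2(\epsilon^{-10/3}+\sqrt\zeta\,\epsilon^{-7/2})\big)$ transitions give $\mathcal R\le\epsilon+C\epsilon_{\rm dist}$.

*Proof.* For the upper bounds, use (3) and rescale $\epsilon$ by a constant. When $T$ is free, take $T=\lceil\max\{\epsilon^{-2/3},\zeta/\epsilon\}\rceil$, so that $\epsilon_{\rm crit}/T=O(\epsilon)$. The lower bounds follow from Theorem 5 and $\max\{\epsilon^{-4}/T,\sqrt T\,\epsilon^{-3}\}\ge\epsilon^{-10/3}$. ∎

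## 5 Instances

### 5.1 A Four-State Ring

The states are the angles $\Theta=\{\pm\pi/4,\pm3\pi/4\}$, and $\rho$ is uniform. The parameter $x$ is a scalar, and $W_1=0$. Fix $\xi\in[0,1/4]$ and a function $f$ with $|f|,|f'|\le1/2$ and $|f''|\le1$.

An action has three independent components:

- an angle $\theta\in\Theta$, drawn with probability $p_x(\theta)=\frac14\big(1+\frac12\cos(\theta-x)\big)$;
- a sign $b$ with mean $f(x)$;
- a uniform variable $e\in[-1,1]$.

The next state is $\theta$, and the reward is
$$r(s,\theta,b,e)=b+e-4\xi\cos(\theta-s).$$
Let $\iota=1$ for the exact critic and $\iota=0$ for the zero critic. Put $u=\alpha/\sqrt T+\beta$, $u_1=T^{-1/2}$, and $u_k=u$ for $k\ge2$. The following lemma is proved in Appendix D.

**Lemma 7.** (i) The ring belongs to $\mathcal C_{1-\iota}$. Moreover, $J=f-\gamma\xi/4$, $g=f'$, and
$$h_k(x)=f'(x)+\frac\xi T\Big[\sin(x-s_{k,0})+\frac{\iota\gamma}4\sin(x-W_k)\Big].$$

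(ii) For $k\ge2$, the angle $\phi_k=W_{k-1}-s_{k,0}$ satisfies $\mathbb E_{k-2}\sin\phi_k=0$ and $\mathbb E_{k-2}\cos\phi_k=1/4$. If $N_{k-1}=\pm1$, then
$$\mathbb E_{k-1}I_k=\Delta_k+\frac\xi T(\cos\beta-\eta)\sin\phi_k+N_{k-1}d_k, \tag{4}$$
where $\Delta_k=f'(W_k)-\eta f'(W_{k-1})$ and $d_k=\frac{\xi\sin\beta}T\big(\cos\phi_k+\frac{\iota\eta\gamma}4\big)$.

(iii) Suppose $\eta\ge1/2$, $T\beta^2\le1$ and $|f'|\le\min\{1/10,T^{-1/2}\}$. Then almost surely $M_k\ne0$ and
$$\mathbb E_{k-1}|U_k|\ge c_2u_k,\qquad \mathbb E_{k-1}U_k^4\le Cu_k^4,$$
where $c_2>0$ and $C$ depend only on $\gamma$.

The last term in (4) is the force along the previous step. The ring rewards angles far from the current state. With the start state held fixed, any change of the parameter therefore looks profitable. The gain disappears once the chain follows the new policy, but ICM has already added it to the momentum. Over a memory of $1/\alpha$ frames, this error builds up to order $\beta/(\alpha T)$.

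### 5.2 Necessary Conditions on the Tuning

**Lemma 8.** There are constants $10\le B_1<B_2<B_3<B_4$ and $c_1>0$, depending only on $\gamma$, with the following property. Suppose $\delta\le1/B_3$ and a tuning has $\mathcal R<c_1\delta$ on all of $\mathcal C_\zeta$. Then

(i) $\beta\le\delta$ and $K\ge1/(\beta\delta)$.

If also $T\le(B_3\delta)^{-2}$ and $KT\le c_1\delta^{-4}$, then

(ii) $\beta\le B_1\delta\sqrt\alpha$;

(iii) $\alpha\le B_2^2T\delta^2$;

(iv) $\beta\le B_3\delta\alpha T$;

(v) $\zeta\le B_4\delta T$.

Parts (ii)–(v) are forced by the noise of the weight, the sampling noise, the boundary force and the critic bias, respectively.

The boundary force also decides what happens under the schedule of [1]. The next theorem is proved in Appendix F.

**Theorem 9.** Fix $\gamma$, $T$ and $\bar c>0$. Use the exact critic, $\alpha=K^{-2/3}$ and $\beta=\bar c\alpha$.

(i) Every problem in $\mathcal C_0$ has $\limsup_{K}\mathcal R\le C\bar c/T$. If $\bar c\le\sqrt T$, one ring, independent of $K$, has $\liminf_K\mathcal R\ge c\,\bar c/T$.

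(ii) There is a ring with $J$ strictly increasing and $\sup J-\inf J=1$ on which, for all large $K$,
$$\Pr\big(W_{k+1}=W_k-\beta\text{ for every }k\le K\big)\ge0.49 .$$
On this event $J(W_{K+1})=J(-\bar cK^{1/3})$, which tends to $\inf J$. On the same ring, plain momentum with the same schedule has $J(W_{K+1})\to\sup J$ in probability.

Part (ii) is consistent with the stationarity guarantees of [1], since the slope of $J$ lies below their floor.

### 5.3 Comparison

The table counts the transitions needed for $\mathcal R\le\epsilon$ when the mismatch vanishes.

| Actor | Critic | Guarantee in [1] | Worst-case complexity |
|---|---|---|---|
| No momentum, tuned $T$ | exact | $O(\epsilon^{-4})$ | $\Theta(\epsilon^{-4})$ |
| ICM, fixed $T$ | exact | floor of order $1/T$ | $\Theta(\epsilon^{-4})$ |
| ICM, tuned $T$ | bounded | $O(\epsilon^{-9/2})$ | $\Theta(\epsilon^{-7/2})$ |
| ICM, tuned $T$ | exact | $O(\epsilon^{-9/2})$ | $\Theta(\epsilon^{-10/3})$ |

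For the first row, $\alpha=1$ contradicts Lemma 8(iii) unless $T>(B_3\delta)^{-2}$ or $KT>c_1\delta^{-4}$. By part (i), either alternative gives $KT\ge c\delta^{-4}$.

**Scope.** The lower bounds concern algorithm (1) with a tuning that is constant during the run, and the hard problem may depend on that tuning. They do not cover time-varying schedules, unnormalized steps, or other estimators such as those of [7]. We do not claim sharpness in $\kappa$, $\gamma$ or $\tau_{\rm mix}$.

## 6 Conclusions

On a single trajectory, ICM keeps only part of its episodic speed-up. Short frames amplify the force created by the uncorrected boundary, and long frames amplify the noise of the weight. The two effects balance at $T\asymp\epsilon^{-2/3}$, which gives the exponent $10/3$. A critic with constant error forces $T\gtrsim1/\epsilon$ and raises the exponent to $7/2$.

## Appendix A. Notation and Standard Inequalities

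The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For both actors, $\|\cdot\|_F\le\|\cdot\|_\dagger\le\min\{\|\cdot\|_*,\kappa\|\cdot\|_F\}$ and $\|W_{k+1}-W_k\|_2\le\beta$. We write $y\asymp z$ for $cz\le y\le Cz$. Assumption 2 gives $\sum_{t\ge0}\sup_{W,s}\|P_W^t(s,\cdot)-\mu_W\|_{\rm TV}\le2\tau_{\rm mix}$.

For martingale differences $\Xi_j$ in a Euclidean space and $p\ge2$, the inequalities of Burkholder [16] and Minkowski give
$$\Big\|\sum\nolimits_j\Xi_j\Big\|_{L^p}\le C_p\Big(\sum\nolimits_j\|\Xi_j\|_{L^p}^2\Big)^{1/2}. \tag{5}$$
Lenglart's inequality [17] gives
$$\mathbb E\Big\|\sum\nolimits_j\Xi_j\Big\|\le3\,\mathbb E\Big(\sum\nolimits_j\mathbb E_{j-1}\|\Xi_j\|^2\Big)^{1/2}. \tag{6}$$
We also use the Paley–Zygmund inequality $\Pr(Z\ge\mathbb EZ/2)\ge(\mathbb EZ)^2/(4\mathbb EZ^2)$ for $Z\ge0$.

## Appendix B. Proof of Lemma 2

Condition on $\mathcal F_{k-1}$ and drop the frame index. Let $\nabla_t$ be the score at $W_k$, and let $\vartheta_i$ be the bounded temporal-difference error at step $i$. Then $TG_k=\sum_{t\le i<T}\gamma^{i-t}\vartheta_i\nabla_t$.

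*Estimator.* Consider the Doob martingale of $TG_k$ for $\mathcal H_l=\sigma(s_0,a_0,\dots,s_l)$. Its increment from $l$ to $l+1$ has three parts.

- Terms with $i<l$ are $\mathcal H_l$-measurable and contribute nothing.
- Terms with $t\le l\le i$ have total norm at most $C/(1-\gamma)^2$.
- For $t>l$, $\mathbb E[\hat A_t\nabla_t|\mathcal H_t]$ is a bounded function of $s_t$. Its conditional means given $\mathcal H_l$ and $\mathcal H_{l+1}$ differ from its stationary mean by at most $C$ times the mixing distances at lags $t-l$ and $t-l-1$. These distances have a bounded sum.

The increments are therefore bounded by $C$, and (5) gives $\|G_k-h_k(W_k)\|_{L^8}\le C/\sqrt T$. By Lemma 1(iii), $\|G_k\|_{L^8}\le\|g(W_k)\|_F+C/\sqrt T$.

*Weight.* Write $w_k=\prod_t\omega_t$. Each factor has conditional mean one and $|\log\omega_t|\le R_\pi\beta$, so $\mathbb E[\omega_t^8|\mathcal H_t]\le1+C\beta^2$. Since $T\beta^2\le1$, every partial product has $L^8$ norm at most $C$. Applying (5) to $w_k-1=\sum_t(\omega_t-1)\prod_{i<t}\omega_i$ gives $\|w_k-1\|_{L^8}\le C\beta\sqrt T$.

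*Correction.* We have
$$G_k-\widetilde G_k=(1-w_k)G_k+w_k\big[\hat g_k(W_k)-\hat g_k(W_{k-1})\big].$$
The bracket has norm at most $C\beta$ by Assumption 1. Hölder's inequality finishes the proof. ∎

## Appendix C. Proofs of Lemma 3 and Theorem 4

*Noise part.* For $j\ge2$ we have $I_j=\alpha G_j+\eta(G_j-\widetilde G_j)$. Lemma 2 therefore gives $\mathbb E_0\|U_1\|_F^2\le C/T$ and
$$\big(\mathbb E_{j-1}\|U_j\|_F^4\big)^{1/4}\le C\big(\alpha/\sqrt T+\beta+\beta\sqrt T\,\|g(W_j)\|_F\big). \tag{7}$$
For $j\le k$, Lemma 1(i) gives
$$\|g(W_j)\|_F\le\|\nabla J(W_k)\|_F+\epsilon_{\rm dist}+C\beta(k-j).$$
Apply (6) to $X_k$, and then insert this pathwise bound under the square root. Since $\sum_i\eta^{2i}\le1/\alpha$ and $\sum_ii^2\eta^{2i}\le2/\alpha^3$, the first claim of Lemma 3 follows.

*Bias part.* Let $D_j=h_j-g$. By Lemma 1(ii), the terms in $g$ telescope and leave
$$Y_k=\eta^kD_1(W_1)+\alpha\sum_{j=1}^k\eta^{k-j}D_j(W_j)+\sum_{j=2}^k\eta^{k-j+1}\big[D_j(W_j)-D_j(W_{j-1})\big].$$
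The first term is at most $C\eta^k/T$, and the last sum is at most $C\beta/(\alpha T)$. Scores have mean zero, so adding a constant to $\hat V_j$ does not change $D_j^{\rm cr}$. Hence the critic part of the middle sum has expected norm at most $C\epsilon_{\rm crit}/T$.

For the transient part, set $\psi_W(s)=\sum_{t\ge0}[P_W^tg_W(s)-g(W)]$. This is the limit of $TD^{\rm tr}(W;s)$ as $T\to\infty$. By Lemma 1(iii), it is bounded by $C$ and is $C$-Lipschitz in $W$. Moreover, $TD^{\rm tr}(W;\cdot)=\psi_W-P_W^T\psi_W$. With $\psi_j=\psi_{W_j}(s_{j,0})$,
$$TD^{\rm tr}(W_j;s_{j,0})=(\psi_j-\psi_{j+1})+\big[\psi_{j+1}-\psi_{W_j}(s_{j,T})\big]+\big[\psi_{W_j}(s_{j,T})-P_{W_j}^T\psi_{W_j}(s_{j,0})\big].$$
Sum with the weights $\alpha\eta^{k-j}$. The first term contributes at most $C\alpha$, by summation by parts. The second contributes at most $C\beta$, because $s_{j+1,0}=s_{j,T}$. The third is a bounded martingale difference and contributes at most $C\kappa\sqrt\alpha$ in expectation. This proves Lemma 3.

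*Ascent.* Lemma 1(i) and the two properties of $N_k$ give
$$\|\nabla J(W_k)\|_\dagger\le\chi\,\frac{J(W_{k+1})-J(W_k)}\beta+(1+\chi)\|M_k-\nabla J(W_k)\|_\dagger+C\beta. \tag{8}$$
Average over $k$, use $|J|\le R_r$, and insert
$$\|M_k-\nabla J(W_k)\|_\dagger\le\kappa\|X_k\|_F+\|Y_k\|_\dagger+\epsilon_{\rm dist}.$$
By Lemma 3, $\mathcal R$ is at most the right side of (2) plus $C\kappa\beta\sqrt{T/\alpha}\,\mathcal R$. For small $c_0$ the extra term is at most $\mathcal R/2$, which proves (2).

*Schedule.* Under (3), $\kappa^2T\beta^2\le c_0\kappa^2\alpha^2\le c_0\alpha$. Both $1/(\beta K)$ and $\beta/(\alpha T)$ are at most $\epsilon$. Since $\beta\le\alpha/\sqrt T$, each of the last three terms multiplied by $\kappa$ in (2) is at most $\sqrt{\alpha/T}=\epsilon/\kappa$. Finally,
$$\frac\kappa{\alpha K\sqrt T}\le\kappa\epsilon\min\{1/T,\sqrt T\,\epsilon\}\le\kappa\epsilon^{5/3}\le\epsilon .$$
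The number of transitions is $O(T/(\beta\epsilon))$, which is the stated count. ∎

## Appendix D. Proof of Lemma 7

*Parts (i) and (ii).* Differentiation shows that the score is bounded by 2 and is 5-Lipschitz. The next state has law $p_x$ from every state, so $\tau_{\rm mix}=1$.

Summing over $\Theta$ gives $\mathbb E_{p_x}\cos(\theta-y)=\frac14\cos(x-y)$ for every $y$. The mean reward at $s$ is thus $f(x)-\xi\cos(x-s)$. Its average is $f(x)$ under $\rho$ and $f(x)-\xi/4$ under $p_x$. This gives the formula for $J$, and shows that $V_x(s)+\xi\cos(x-s)$ does not depend on $s$. Consequently,
$$\mathbb E_{p_x}\big[V_y(\theta)\,\partial_x\log p_x(\theta)\big]=\tfrac\xi4\sin(x-y),\qquad g_x(s)=f'(x)+\xi\sin(x-s),\qquad g=f'.$$
In Lemma 1(iii), only $t=0$ contributes to $D^{\rm tr}$, and only $t=T-1$ contributes to $D^{\rm cr}_k$. This gives the formula for $h_k$.

Given $\mathcal F_{k-2}$, the state $s_{k,0}$ has law $p_{W_{k-1}}$, which gives the moments of $\phi_k$. Expanding $\sin(\phi_k+\beta N_{k-1})$ in $h_k(W_k)-\eta h_k(W_{k-1})$ gives (4).

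*Part (iii).* The fourth-moment bound follows from Lemma 2 and (7).

Let $\nabla_t$ and $\nabla_t'$ be the scores at $W_k$ and $W_{k-1}$. Put $y_t=\nabla_t-\eta w_k\nabla_t'$, or $y_t=\nabla_t$ if $k=1$. Given $\mathcal F_{k-1}$ and the angles and signs of the frame, $I_k$ is affine in the uniform variables $e_i$. The coefficient of $e_i$ is $z_i/T$, where $z_i=\sum_{t\le i}\gamma^{i-t}y_t$. Since $y_i=z_i-\gamma z_{i-1}$, we have $\sum z_i^2\ge\frac14\sum y_t^2$. Therefore
$$\mathbb E_{k-1}U_k^2\ge\frac1{12T^2}\sum_t\mathbb E_{k-1}y_t^2. \tag{9}$$
This also shows that $I_k$ is conditionally atomless unless every $y_t$ vanishes, in which case $I_k=0$. For $k=1$ we have $|y_t|\ge\frac14-2|f'(0)|>0$. By induction, $M_k\neq0$ almost surely.

Now let $k\ge2$, $x=W_k$ and $x'=W_{k-1}$, so that $|x-x'|=\beta$. Write $w_k=\omega_tw_{-t}$. The actions of a frame are conditionally independent, so
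$$\mathbb E_{k-1}y_t^2=\mathbb E_{k-1}(\nabla_t-\eta\omega_t\nabla_t')^2+\eta^2\,\mathbb E_{k-1}(\omega_t\nabla_t')^2\;\operatorname{Var}_{k-1}(w_{-t}).$$
Condition on $\theta_t$, and use Jensen's inequality and $p_x\le1$. This yields
$$\mathbb E_{k-1}(\nabla_t-\eta\omega_t\nabla_t')^2\ge\sum_\theta(\partial p_x-\eta\,\partial p_{x'})^2=\frac{\alpha^2+2\eta(1-\cos\beta)}{32},$$
$$\mathbb E_{k-1}(\omega_t\nabla_t')^2\ge\sum_\theta(\partial p_{x'})^2=\frac1{32},\qquad \operatorname{Var}_{k-1}(\omega_t)\ge\sum_\theta(p_x-p_{x'})^2=\frac{1-\cos\beta}{16}.$$
Hence $\operatorname{Var}_{k-1}(w_{-t})\ge c(T-1)\beta^2$ and $\mathbb E_{k-1}y_t^2\ge c(\alpha^2+T\beta^2)$. For $k=1$, the same argument gives $\mathbb E_0y_t^2\ge1/32$.

By (9), $\mathbb E_{k-1}U_k^2\ge cu_k^2$. Hölder's inequality, in the form $\mathbb E|U|\ge(\mathbb EU^2)^{3/2}/(\mathbb EU^4)^{1/2}$, completes the proof. ∎

## Appendix E. Proofs of Lemma 8 and Theorem 5

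We prove the parts of Lemma 8 in order. In each step we assume the earlier conclusions, suppose that the current one fails, and exhibit a problem with $\mathcal R\ge c\delta$. The constants $B_1,\dots,B_4$ are chosen large in that order, and $c_1$ is chosen small at the end. Except in part (v), $c$ and $C$ do not depend on the $B_i$. Parts (i)–(iv) work with either the exact or the zero critic.

### E.1 Part (i): the stepsize

Use the ring with $\xi=0$. Its iterates lie in $\beta\mathbb Z$.

If $\beta K\delta<1$, take $f(x)=\frac12\sin(\delta x)$. Then $|W_k|<1/\delta$, so $f'(W_k)\ge\delta/4$.

If $\beta>\delta$, choose $\nu\in[1/\delta,(1+\pi)/\delta]$ with $\nu\beta\in\pi\mathbb Z$, and take $f(x)=\frac\delta{5\nu}\sin(\nu x)$. Then $|f'(W_k)|=\delta/5$ for all $k$.

### E.2 Part (ii): the noise of the weight

We first show that a large, slowly varying momentum carries the actor past the zeros of the gradient.

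**Lemma 10.** Assume (i). Consider a ring with $f(x)=\delta\ell\sin(x/\ell)$, where $\delta\le\ell\le1/(4\delta)$. Put $H=\lceil\ell/\beta\rceil$ and assume $H\alpha\le1/2$. Suppose that an adapted process $Z_k$ and numbers $\lambda,p>0$ satisfy
$$|Z_k-M_k|\le\lambda,\qquad \Pr(|Z_k|\ge10\lambda)\ge p\qquad(k\ge1),$$
$$|\mathbb E_{k-1}Z_k-\eta Z_{k-1}|\le\lambda/H,\qquad \operatorname{Var}_{k-1}Z_k\le\lambda^2/H\qquad(k\ge2).$$
Then $\mathcal R\ge p\delta/8$.

*Proof.* We have $H\le2\ell/\beta\le K/2$ and $\eta^H\ge1/2$. For $0\le i\le H$, the process $\eta^{-i}Z_{k+i}-Z_k$ is the sum of a drift bounded by $2\lambda$ and a martingale with variance at most $4\lambda^2$. By Kolmogorov's inequality, the martingale stays below $4\lambda$ in absolute value with probability at least $3/4$ given $\mathcal F_k$.

If this happens and $|Z_k|\ge10\lambda$, then each $Z_{k+i}$ has the sign of $Z_k$ and magnitude at least $2\lambda$. The $M_{k+i}$ then share that sign, so $|W_{k+H}-W_k|/\ell\in[1,2]$. Since $|\cos y|+|\cos(y+z)|\ge|\sin z|$, we obtain
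$$\mathbb E|f'(W_k)|+\mathbb E|f'(W_{k+H})|\ge\tfrac34\,p\,\delta\sin1 .$$
Summing over $k\le K-H$ proves the claim. ∎

Suppose now that $\beta>B_1\delta\sqrt\alpha$. Take $\xi=0$ and $\ell=\delta$. Then $\alpha\le B_1^{-2}$, $H\alpha\le2B_1^{-2}$, and $M_k=f'(W_k)+X_k$. Apply Lemma 10 with $Z_k=X_k$ and $\lambda=\delta+Cu\sqrt H$. Only the probability condition remains to be checked.

Let $\sigma_k^2=\sum_{j\le k}\eta^{2(k-j)}u_j^2$. By Lemma 7(iii) and (5), $\mathbb EX_k^2\ge c\sigma_k^2$ and $\mathbb EX_k^4\le C\sigma_k^4$. Hence $\Pr(|X_k|\ge c\sigma_k)\ge c$.

The number $\sigma_k^2$ is a convex combination of $1/T$ and $u^2/(1-\eta^2)$, so it is at least $\min\{1/T,u^2/(2\alpha)\}$. On the other hand,
$$\delta^2\le B_1^{-2}\min\Big\{\frac1T,\frac{u^2}\alpha\Big\},\qquad Hu^2\le\frac{2u^2}{B_1^2\alpha},\qquad Hu^2\le\frac{2H\alpha^2}T+2H\beta^2\le\frac8{B_1^2T}.$$
Thus $\lambda\le C\sigma_k/B_1$. For large $B_1$, Lemma 10 gives $\mathcal R\ge c\delta$.

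### E.3 Part (iii): the sampling noise

Suppose $\sigma:=\sqrt{\alpha/T}>B_2\delta$, and put $\ell=\max\{\delta,\beta/\alpha\}$. By (i) and (ii),
$$\ell\le B_1/B_2,\qquad \sigma\ell\le B_1\delta\le B_1/B_2,\qquad T\beta\delta\le\alpha/B_2^2. \tag{10}$$

*The problem.* There is one state, $W\in\mathbb R^n$ with $n=1+(KT)^2$, and $W_1=0$. Norms are Euclidean. An action is a triple $(b,i,e)$. The sign $b$ has mean $f(W)$. Independently, $i$ is uniform on $\{2,\dots,n\}$, and given $i$ the sign $e$ has mean $\tanh W^{(i)}$. The reward is $b$, so $J=f$ and $g=\nabla f$. With $\mathbf e_i$ the coordinate vectors, the score is
$$\frac{b\,\nabla f(W)}{1+bf(W)}+(e-\tanh W^{(i)})\,\mathbf e_i .$$
For a small constant $f_0\le1/5$, we use one of
$$f_1(W)=f_0\sin(\delta W^{(1)}),\qquad f_2(W)=-f_0\tanh(\delta q(W)),\quad\text{where }q(W)=\sqrt{\ell^2+\|W\|^2}.$$
Both have $\|\nabla f\|\le\delta$. The quantity $\|\nabla f\|^2+\|\nabla^2f\|_2$ is at most $\delta^2$ for $f_1$, and at most $\delta/q(W)$ for $f_2$. Both problems therefore lie in $\mathcal C_0$.

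With probability at least $1/2$, the $KT$ indices drawn in frames $1,\dots,K$ are distinct. The rest of the argument is pathwise on this event.

*Size of the momentum.* For $i\ge2$, $\partial_if$ vanishes where $W^{(i)}=0$. A coordinate drawn in frame $k$ is therefore zero in $W_1,\dots,W_k$. For $W\in\{W_k,W_{k-1}\}$ this gives $\hat g_k(W)=S_k+\Lambda_k(f(W))\nabla f(W)$, where
$$S_k=\frac1T\sum_t\hat A_{k,t}\,e_t\,\mathbf e_{i_t},\qquad \Lambda_k(y)=\frac1T\sum_t\frac{\hat A_{k,t}b_t}{1+b_ty}.$$
The vectors $S_k$ are mutually orthogonal, and $\langle S_k,W_k\rangle=0$.

Let $z_t=\sum_{l=t}^{T-1}\gamma^{l-t}b_l$. From $b_t=z_t-\gamma z_{t+1}$ we get $\sum z_t^2\ge T/4$ and $\sum z_tb_t\ge(1-\gamma)\sum z_t^2$. Both critics satisfy $|\hat A_{k,t}-z_t|\le f_0/(1-\gamma)$. For small $f_0$ it follows that
$$\|S_k\|\asymp T^{-1/2},\qquad \Lambda_k(y)\asymp1,\qquad |\Lambda_k'(y)|\le C\qquad(|y|\le f_0).$$

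Only the factors for $b$ survive in $w_k$, so $|\log w_k|\le CT\beta\delta$. By (10), $\alpha_k:=1-\eta w_k$ lies in $[\alpha/2,2\alpha]$ for $k\ge2$. Setting $\alpha_1=1$ and $E_1=0$, we have
$$I_k=\alpha_k\big[S_k+\Lambda_k(f(W_k))\nabla f(W_k)\big]+E_k .$$
Here $E_k$ is $\eta w_k$ times the increment of $\Lambda_k(f)\nabla f$ from $W_{k-1}$ to $W_k$. The derivative bounds give $\|E_k\|\le C\beta\delta/\ell\le C\alpha\delta$. For $f_2$, we have $q\ge q(W_k)/2$ along the step, so also $|\langle E_k,W_k\rangle|\le C\beta\delta\le C\alpha\delta\ell$.

Thus $M_k$ is within $C\delta$ of the orthogonal sum $\sum_j\eta^{k-j}\alpha_jS_j$. Since $\sigma>B_2\delta$,
$$\|M_k\|\asymp\sigma_k:=\sqrt{(\eta^{2(k-1)}+\alpha)/T}\ge\sigma,\qquad |M_k^{(1)}|\le C\delta. \tag{11}$$
Let $C_1$ be a large constant, and take $B_2\ge C_1$.

*Small steps: $\beta\sigma\le C_1\alpha\delta^2$.* Use $f_1$. By (11),
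$$|W_k^{(1)}|\le CK\beta\delta/\sigma\le CC_1KT\delta^3 .$$
Since $KT\le c_1\delta^{-4}$, this is at most $1/\delta$ for small $c_1$. Hence $\|\nabla f_1(W_k)\|\ge c\delta$ for all $k$.

*Large steps: $\beta\sigma>C_1\alpha\delta^2$.* Together with $\sigma>C_1\delta$, this gives $\beta\sigma\ge C_1\alpha\delta\ell$. Use $f_2$, and set $v_k=\langle M_k,W_k\rangle+\frac\beta2\|M_k\|$. From (1),
$$\|W_{k+1}\|^2-\|W_k\|^2=\frac{2\beta v_k}{\|M_k\|},\qquad v_k=\frac\beta2\|M_k\|+\beta\sum_{j<k}\eta^{k-j}\|M_j\|+\sum_{j\le k}\eta^{k-j}\langle I_j,W_j\rangle .$$
We always have $\langle I_j,W_j\rangle\ge-C\alpha\delta(\|W_j\|+\ell)$. If $\|W_j\|\le2/\delta$, then $\|W\|^2/q(W)\ge\|W\|-\ell$ also gives $\langle I_j,W_j\rangle\le-c\alpha\delta\|W_j\|+C\alpha\delta\ell$.

Let $\Sigma_k=\sum_{j\le k}\eta^{k-j}$. Then $\sum_j\eta^{k-j}\|W_j-W_k\|\le\Sigma_k\beta/\alpha\le\Sigma_k\ell$. Since $\sigma_j$ is nonincreasing and bounded,
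$$v_k\ge\Sigma_k\big[c\beta\sigma_k-C\alpha\delta(\|W_k\|+\ell)\big],\qquad v_k\le\Sigma_k\alpha\big[C\ell-c\delta\|W_k\|\big]. \tag{12}$$
The second bound requires $\max_{j\le k}\|W_j\|\le2/\delta$.

By (10), the second bound is negative when $\|W_k\|\ge1/\delta$. By induction, $\|W_k\|\le1/\delta+\beta\le2/\delta$ for all $k$.

For large $C_1$, the first bound shows that $\|W_{k+1}\|^2-\|W_k\|^2\ge c\beta^2\Sigma_k$ whenever $\|W_k\|\le2\ell$. Also $\Sigma_k\ge1/(2\alpha)$ for $k\ge1/\alpha$, and $1/\alpha\le\alpha\ell^2/\beta^2$. The norm therefore exceeds $2\ell$ within $C\alpha\ell^2/\beta^2$ updates, and afterwards stays at least $2\ell-\beta\ge\ell$. By (i) and (10),
$$\frac{C\alpha\ell^2}{\beta^2K}\le\frac{C\alpha\ell^2\delta}\beta\le C\sigma\ell\le\frac12 .$$
At least half the iterates thus satisfy $\ell\le\|W_k\|\le2/\delta$, where $\|\nabla f_2\|\ge c\delta$. In both cases $\mathcal R\ge c\delta$.

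### E.4 Part (iv): the boundary force

By (ii) and (iii), $u\le B\delta\sqrt\alpha$ with $B=B_1+B_2$. Suppose $\bar d:=\beta/(\alpha T)\ge B_3\delta$. Use the ring of Lemma 10 with
$$\xi=\min\{1/4,\,c_2/20\},\qquad \ell=100\,T\delta/\xi .$$
For large $B_3$ we have $\ell\le1/(4\delta)$ and $H\alpha\le200/(\xi B_3)\le1/2$. The terms in (4) satisfy
$$|\Delta_k|\le\alpha\delta+\frac{\beta\delta}\ell\le\frac{\xi\beta}{50T},\qquad \mathbb Ed_k\ge\frac{\xi\beta}{5T},\qquad |d_k|+|\Delta_k|\le\frac{2\xi\beta}T\le2\xi u .$$

The term $\sin\phi_k$ in (4) is correlated with $N_{k-1}$. We remove it by passing to the adapted process
$$Z_k=M_k+\frac\xi{\eta T}(\cos\beta-\eta)\sin\phi_{k+1}.$$
It satisfies $|Z_k-M_k|\le2\xi u$ and $\operatorname{Var}_{k-1}Z_k\le Cu^2$ for $k\ge2$. By Lemma 7(ii),
$$\mathbb E_{k-1}Z_k=\mathbb E_{k-1}M_k=\eta Z_{k-1}+N_{k-1}d_k+\Delta_k. \tag{13}$$

We claim that
$$\mathbb E_{k-1}|Z_k|\ge\eta|Z_{k-1}|+d_k-|\Delta_k|. \tag{14}$$
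If $N_{k-1}Z_{k-1}\ge0$, multiply (13) by $N_{k-1}$. Otherwise $Z_{k-1}$ and $M_{k-1}$ have opposite signs, so $|Z_{k-1}|\le2\xi u$. Then $|\mathbb E_{k-1}M_k|$ and the right side of (14) are both at most $4\xi u$. By Lemma 7(iii), $\mathbb E_{k-1}|Z_k|\ge c_2u-4\xi u-2\xi u\ge4\xi u$. This proves the claim.

Since $u\le2/\sqrt T$, we have $\mathbb E|Z_1|\ge\frac12\mathbb E|U_1|-2\xi u\ge c/\sqrt T$. Also $\|Z_1\|_{L^2}\le C/\sqrt T$. Put
$$\sigma_k=\eta^{k-1}T^{-1/2}+(1-\eta^{k-1})\,\bar d\;\ge\;B_3\delta .$$
Unrolling (14) gives $\mathbb E|Z_k|\ge c\sigma_k$. Unrolling (13) gives $\|Z_k\|_{L^2}\le C\sigma_k+Cu/\sqrt\alpha\le C\sigma_k$, once $B_3\ge B$. By Paley–Zygmund, $\Pr(|Z_k|\ge cB_3\delta)\ge c$.

Finally, $H\cdot2\xi\beta/T\le400\delta$ and $Hu^2\le B^2\delta^2$. Lemma 10 therefore applies with $\lambda=CB\delta$ when $B_3/B$ is large, and gives $\mathcal R\ge c\delta$.

### E.5 Part (v): the critic bias

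Keep the states, initial distribution and transitions of the ring, but let the action be $\theta\sim p_x$ alone. Use the zero critic and
$$r(s,\theta)=\zeta\Big[\cos s-\gamma\cos\theta+\frac\gamma T\sin\theta\Big].$$
Then $V_x(s)-\zeta\cos s$ does not depend on $s$, so $\epsilon_{\rm crit}\le\zeta$. Computing as in Appendix D,
$$J(x)=\frac{\gamma\zeta}{4T}\sin x,\qquad g_x(s)=J'(x),\qquad h_k(x)=h(x):=\frac{\gamma\zeta}{4T}(\cos x+\sin x).$$
The problem lies in $\mathcal C_\zeta$, and $M_k=h(W_k)+X_k$. By (7), $\mathbb E|X_k|\le C(\eta^{k-1}/\sqrt T+u/\sqrt\alpha)$.

Inequality (8) also holds with a primitive of $h$ in place of $J$. Therefore
$$\frac1K\sum_k\mathbb E|h(W_k)|\le C\Big[\frac1{\beta K}+\beta+\frac1{\alpha K\sqrt T}+\frac u{\sqrt\alpha}\Big]\le C'\delta,$$
where $C'$ depends on $B_1,B_2,B_3$. Here we used (i)–(iv), which give $1/(\alpha K\sqrt T)\le B_3\delta^2\sqrt T\le\delta$.

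Since $|h|+|J'|\ge\gamma\zeta/(6T)$ everywhere, $\mathcal R\ge\gamma\zeta/(6T)-C'\delta$. This is at least $\delta$ if $\zeta>B_4\delta T$ and $B_4$ is large. Lemma 8 is proved. ∎

### E.6 Proof of Theorem 5

Apply Lemma 8 with $\delta=2\epsilon/c_1$. There are three cases.

- If $T>(B_3\delta)^{-2}$, part (i) gives $KT\ge T\delta^{-2}\ge c\max\{\delta^{-4},\sqrt T\delta^{-3}\}$.
- If $T\le(B_3\delta)^{-2}$ and $KT>c_1\delta^{-4}$, the claim holds because each of $\delta^{-4}/T$, $\sqrt T\delta^{-3}$ and $\sqrt\zeta\,\delta^{-7/2}$ is at most $\delta^{-4}$.
- Otherwise, parts (ii)–(iv) give $\beta\le C\min\{\sqrt T\delta^2,T^2\delta^3\}$. Hence $KT\ge T/(\beta\delta)\ge c\max\{\sqrt T\delta^{-3},\delta^{-4}/T\}$. Part (v) gives $\sqrt T\delta^{-3}\ge c\sqrt\zeta\,\delta^{-7/2}$.

Parts (i)–(iv) allow either critic, and part (v) uses the zero critic and is vacuous for $\zeta=0$. This proves the last two assertions. ∎

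## Appendix F. Proof of Theorem 9

*Part (i).* As $K\to\infty$, the condition of Theorem 4 eventually holds, and every term in (2) vanishes except $\beta/(\alpha T)=\bar c/T$.

For the lower bound, take $\delta=\bar c/(B_3T)$. Then $T\le(B_3\delta)^{-2}$ and $\bar d=B_3\delta$. For large $K$ we also have $\beta\le\delta$, $\beta K\delta\ge1$ and $u\le B\delta\sqrt\alpha$. These are all the conditions used in Appendix E.4, and the ring there depends only on $\gamma$, $T$ and $\delta$.

*Part (ii), with the correction.* Constants may now depend on $T$ and $\bar c$. Take $\xi=1/4$ and $f(x)=\frac12\tanh(\delta x)$.

The law of $G_1$ does not depend on $K$. Since $f(0)=0$, we can write $G_1=G_1^0+O(\delta)$ pathwise, where $G_1^0$ is its value for $f\equiv0$. Negating all angles preserves their law, the rewards and the critic, and changes the sign of $G_1^0$. By Appendix D, $G_1^0$ has no atoms. Hence $\Pr(G_1<0)\to1/2$ as $\delta\to0$. Fix $\delta$ so small that
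$$\Pr(G_1<0)>0.495,\qquad \delta/\bar c+\delta^2\le1/(40T),\qquad \delta\bar c\le1/4 .$$

Consider the auxiliary run in which $W_k=-(k-1)\beta$ is imposed. It agrees with the algorithm as long as all momenta are negative. The event $\{M_1,\dots,M_K<0\}$ therefore has the same probability in both runs.

In the auxiliary run all actions are independent, and $I_k$ depends only on the actions in frames $k-1$ and $k$. For $k\ge2$ and large $K$ we have $|I_k|\le C\alpha$. By (4),
$$\mathbb EI_k\le\alpha\delta+\beta\delta^2-\frac\beta{20T}\le-\frac\beta{40T}.$$
Apply Hoeffding's inequality separately to the even and odd indices, and take a union bound over $k$. With probability at least $1-2K\exp(-cK^{1/3})$,
$$M_k\le\eta^{k-1}G_1-(1-\eta^{k-1})\frac{\bar c}{40T}+\alpha^{1/4}\qquad\text{for all }k\le K .$$
For large $K$, the right side is negative whenever $G_1<-\alpha^{1/4}$. This proves the first claim.

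*Part (ii), plain momentum.* By Lemma 7, for $j\ge2$,
$$G_j=f'(W_j)+(G_j-\mathbb E_{j-1}G_j)+\frac\xi T\sin\phi_j+O(\beta).$$
The two middle terms are bounded martingale differences, the second with its index shifted by one. Put $F_k=\alpha\sum_{j=2}^k\eta^{k-j}f'(W_j)$. By Azuma's inequality, with probability tending to one,
$$M_k\ge F_k-C\eta^{k-1}-\alpha^{1/4}\qquad\text{for all }k\le K .$$
For $j\le k$ we have $f'(W_j)\ge\frac\delta2\exp(-2\delta\beta k)\ge\frac\delta2\exp(-\alpha k/2)$. So there is a constant $t_0\ge2$ such that $M_k\ge F_k/2-\alpha^{1/4}$ whenever $\alpha k\ge t_0$.

Fix $R>\bar c(t_0+1)$. If $\alpha k\ge t_0$ and $|W_k|\le R$, the last $\lfloor1/\alpha\rfloor$ iterates lie in $[-R-\bar c,R+\bar c]$. Then $F_k$ is at least a positive constant independent of $K$, so $M_k>0$ for large $K$.

At time $\lceil t_0/\alpha\rceil$ the iterate lies in $[-R,R]$. It passes $R$ within $2R/\beta+1=o(K)$ further updates, and afterwards stays at least $R-\beta$. Since $R$ is arbitrary, $J(W_{K+1})\to\sup J$ in probability. ∎

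## References

[1] Y. Dong, G. Wang, S. Cui. Finite-time analysis of importance-corrected momentum actor-critic over a Markovian trajectory. arXiv:2610.33477, 2026.

[2] A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. NeurIPS, 2019.

[3] F. Huang, S. Gao, J. Pei, H. Huang. Momentum-based policy gradient methods. ICML, 2020.

[4] A. Barakat, I. Fatkhullin, N. He. Reinforcement learning with general utilities: simpler variance reduction and large state-action space. ICML, 2023.

[5] T. Xu, Z. Wang, Y. Liang. Improving sample complexity bounds for (natural) actor-critic algorithms. NeurIPS, 2020.

[6] X. Chen, L. Zhao. Finite-time analysis of single-timescale actor-critic. NeurIPS, 2023.

[7] S. Ganesh, W. U. Mondal, V. Aggarwal. Order-optimal regret with novel policy gradient approaches in infinite-horizon average reward MDPs. AISTATS, 2025.

[8] N. Kumar, T. Dahan, L. Cohen, A. Barua, G. Ramponi, K. Y. Levy, S. Mannor. Optimal sample complexity for single time-scale actor-critic with momentum. arXiv:2602.01505, 2026.

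[9] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.

[10] G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, M. Restelli. Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. Machine Learning, 2024; arXiv:2610.03165.

[11] F. Hübler, T. Pethick, S. Sra. Free heavy-tailed lunch for Muon: a theoretical justification of empirical success. arXiv:2606.14560, 2026.

[12] A. Cutkosky, H. Mehta. Momentum improves normalized SGD. ICML, 2020.

[13] A. Benveniste, M. Métivier, P. Priouret. *Adaptive Algorithms and Stochastic Approximations.* Springer, 1990.

[14] Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. ICML, 2020.

[15] J. Perdomo, T. Zrnic, C. Mendler-Dünner, M. Hardt. Performative prediction. ICML, 2020.

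[16] D. L. Burkholder. Sharp inequalities for martingales and stochastic integrals. Astérisque 157–158, 1988.

[17] E. Lenglart. Relation de domination entre deux processus. Annales de l'Institut Henri Poincaré B 13, 1977.
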